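\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\title{The Asymptotic Capacity of Oblivious Updates under Arbitrary MDS Codes and Interactive Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A storage node that has been offline must bring its coded data up to date with the help of other nodes. The update is \emph{oblivious} if no node knows which message symbols were modified. Nakkiran, Shah and Rashmi determined the download required for one modified symbol, linear codes and one-way protocols, and asked what happens without these three restrictions. This paper removes all three.

Suppose that at most $t$ of $B$ symbols from an alphabet of size $q$ are modified, and that $d$ helpers are available. For fixed $k\le d<n$ and $qB/t\to\infty$, we show that every $(n,k)$ maximum-distance-separable (MDS) code, linear or not, requires a worst-case download of
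\[
(1-o(1))\,\frac{d}{d-k+1}\Big(t\log_2\frac Bt+\frac tk\log_2 q\Big)
\]
bits under every interactive, randomized protocol. When $q$ is a power of two and $k$ divides $B\log_2q$, we give an MDS code and a deterministic two-round protocol that meet this bound. Thus coding can divide the \emph{values} of the modifications among the nodes, but no code can divide their \emph{locations}. The lower bound rests on an inequality for the number of values that a function takes on a Hamming ball, and it persists if each node has $o(t\log(qB/t))$ bits of extra storage. For unrestricted storage, we determine the asymptotic capacity when $q$ is a power of two and one of $\log q$ and $\log(B/t)$ is negligible compared with the other.
\end{abstract}

\section{Introduction}
Distributed storage systems protect data by encoding it across many nodes, and at any time some of these nodes are offline. If the data is modified in the meantime, a returning node holds an encoding of an old version. Such a \emph{stale} node could be treated as failed and rebuilt~\cite{dimakis}, but this wastes what it still stores. It could replay a log of the modifications, but then a log has to be kept. Nakkiran, Shah and Rashmi~\cite{nsr} proposed a third option, the \emph{oblivious update}. The stale node talks to helpers that hold only their current contents, and it knows only a bound on the number of modified symbols.

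For one modified symbol and codes that are linear over the symbol field $\FF_q$, it is shown in~\cite{nsr} that a one-way download of $2\log_2q$ bits is necessary and, over large fields, sufficient. For a linear maximum-distance-separable (MDS) code with $k$ helpers, the cost becomes $2k\log_2q$. Minimum storage thus carries a penalty of a factor $k$. That paper left open the cases of multiple modifications, non-linear codes and interactive protocols, and asked how much state an update algorithm needs. Behind these questions lies a basic one: how much of the cost is inherent in storing the data, and how much is an artifact of linearity?

Subsequent work on this problem has, to our knowledge, kept the stored data linear. Prakash and M\'edard~\cite{pm} treat $t$ modifications when one sender holds the whole new message and the receiver maintains a linear function of it. They show that the cost over large fields is $2t$ symbols, provided the function has rank at least $2t$. They also report an extension of~\cite{nsr} to regenerating codes for $t=1$. Ghosh and Natarajan~\cite{gn} study the one-sender problem over small fields, and Dubey~\cite{dubey} studies linear MDS codes with entangled helpers. Other related models concern updates in which the modification is known~\cite{mcw}, the storage of several correlated versions~\cite{ac}, and the interactive reconciliation of two uncoded files~\cite{orlitsky}.

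In this paper the code is an arbitrary collection of maps, the protocol may be interactive and randomized, any number $t$ of the $B$ symbols may be modified, and any number $d\ge k$ of nodes may help. For fixed $n,k,d$ and $qB/t\to\infty$, we show that the minimum worst-case download over all MDS codes is
\begin{equation}\label{eq:main}
(1+o(1))\,\frac{d}{d-k+1}\Big(t\log_2\frac Bt+\frac tk\log_2q\Big).
\end{equation}
The lower bound holds for every alphabet (Section~\ref{sec:lowermds}). The matching construction assumes that $q$ is a power of two and that $k$ divides $B\log_2q$ (Section~\ref{sec:mds}). At $t=B$, expression~\eqref{eq:main} is the repair bandwidth of minimum-storage regenerating codes~\cite{dimakis}.

The first term of~\eqref{eq:main} pays for the locations of the modifications, and the second for their values. The first term is the main difficulty. Since $k$ nodes together determine the new message, counting shows that some node needs about $\frac tk\log_2\frac Bt$ bits, which leaves open the possibility that a non-linear code shares out the locations. For $d=k$ and a fixed alphabet, this counting bound is smaller than~\eqref{eq:main} by a factor $k^2$. We close the gap with an inequality about functions on Hamming space (Theorem~\ref{thm:ball}). In particular, over every fixed alphabet, the factor-$k$ penalty of~\cite{nsr} survives non-linearity, interaction and randomization.

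We first apply the inequality to codes with unrestricted storage (Section~\ref{sec:lower}). For $q$ a power of two, we meet the resulting bounds when either the locations or the values dominate (Section~\ref{sec:codes}). When the locations dominate and $k\ge2$, our results also quantify the state required: removing the MDS penalty takes $\Theta(t\log(B/t))$ extra bits per node, the same order as a log of the modifications. The constructions combine known tools, which are credited where they are used.

\section{Problem Description}
\subsection{Problem Setting}
Let $1\le k\le d<n$ and $1\le t\le B$, and let $\Sigma$ be an alphabet of size $q\ge2$. A \emph{code} consists of maps $f_1,\dots,f_n$ on $\Sigma^B$ such that any $k$ of the values $f_s(m)$ determine the message $m$. Node $s$ stores $f_s(m)$. The code has \emph{excess} $\sigma\ge0$ if every $f_s$ takes at most $2^\sigma q^{B/k}$ values. It is \emph{MDS} if $\sigma=0$.

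A pair of messages $(m,m')$ is \emph{admissible} if $d_H(m,m')\le t$, where $d_H$ is the Hamming distance. The stale node $s$ holds $f_s(m)$. Each node $j$ in a set $U$ of $d$ other nodes, the \emph{helpers}, holds $f_j(m')$. The stale node must output $f_s(m')$. A protocol is required for every choice of $s$ and $U$.

The parties share a random string and write finitely many bits on a common board. The board and the random string determine who writes next, or that the protocol has ended. Each bit is a function of the writer's contents, the board and the random string, and so is the output of the stale node. The output must be correct with probability at least $1/2$ for every admissible pair. The \emph{download} $D$ is the largest total number of bits written by the helpers, over all $s$, $U$, admissible pairs and random strings. Bits written by the stale node are free.

The lower bounds hold in this generous model. The protocols that we construct are deterministic and always correct, their helpers never use each other's messages, and their upload is negligible compared with their download.

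\textit{Notational conventions:} Logarithms and entropies are in base two, and $[B]=\{1,\dots,B\}$. The random message $M$ is uniform on $\Sigma^B$, and $M_R$ is its restriction to $R\subseteq[B]$. We write
\[
b=\log q,\qquad \Lambda=\log\frac{qB}{t},\qquad L=t\log\frac Bt+\frac{tb}{k},\qquad F=kd-\frac{k(k-1)}2 .
\]
The error terms in the lower and upper bounds are, respectively,
\[
\eta=25\,t\log(9n\Lambda),\qquad \theta=t+\sqrt{t\Lambda}.
\]
Asymptotic statements refer to fixed $n,k,d$ and $\Lambda\to\infty$, with $B,t,q$ otherwise arbitrary. Implied constants depend only on $n,k,d$. Since $t\Lambda/k\le L\le t\Lambda$, both $\eta$ and $\theta$ are $o(L)$.

\subsection{Example}
Let $n=3$, $k=d=2$ and $t=1$. Split a message of $B=14$ bits into $x,y\in\FF_2^7$, and store $x$, $y$ and $x+y$. A modification changes each node in at most one position. Each helper sends the three-bit Hamming syndrome of its contents. The sum of the two syndromes is the syndrome of the vector that the stale node should hold, and comparing it with the old syndrome locates the change. With longer Hamming codes, the download is about $2\log B$ bits. The location is paid for twice, once by each helper.

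For large symbols, the value of the modification need not be paid for twice. Let $x$ consist of the first halves of all the symbols, and $y$ of the second halves. A modification then affects only half a symbol at each node. One might hope for a non-linear encoding that halves the location in the same way. Theorem~\ref{thm:lowermds} shows that none exists: every binary MDS code with these $n,k,d,t$ needs $2\log B-O(\log\log B)$ bits.

\section{Lower Bounds for Arbitrary Codes}\label{sec:lower}
For a function $f$ on $\Sigma^B$, define
\[
N(m)=\{f(m'):d_H(m,m')\le t\},\qquad \Gamma(x)=\bigcup_{m:\,f(m)=x}N(m).
\]
The set $\Gamma(x)$ contains the candidates for the new contents of a node that holds $x$, so a cheap protocol forces it to be small. The following theorem says that if $f$ has high entropy and no set $\Gamma(x)$ is very large, then the sets $N(m)$ are large on average.

\begin{theorem}\label{thm:ball}
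Let $0<\rho\le1$, and let $K\ge\max\{16,1/\rho,\log q\}$ be an integer. Suppose that $H(f(M))\ge\rho B\log q$ and that $|\Gamma(x)|\le2^{Kt}$ for every $x$. Then
\[
\E|N(M)|\ \ge\ \Big(\frac{B\,q^{\rho}}{K^{25}\,t}\Big)^{t}.
\]
\end{theorem}

The idea is to reveal a random part of the message, and to use the value of $f$ to predict each remaining symbol. When a few symbols are resampled, the bound on $\Gamma$ ensures that few predictions change much. The entropy of $f$ ensures that the predictions at many resampled positions do change. Comparing the predictions therefore exposes locations. Revealing a random number of coordinates is the device behind the pinning lemma of Montanari~\cite{montanari} and Raghavendra and Tan~\cite{rt}. The first case of the proof is the standard argument for Han's inequality~\cite{han}.

\begin{IEEEproof}
Let $X=f(M)$, and let $\pi$ be an independent uniform permutation of $[B]$. For $0\le r<B$, put
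\[
I_r=b-H\big(M_{\pi(r+1)}\mid X,M_{\pi(1)},\dots,M_{\pi(r)},\pi\big).
\]
Then $0\le I_r\le b$, and the chain rule gives $\sum_rI_r=H(X)\ge\rho Bb$. By symmetry, $\pi(r+1)$ may be replaced by $\pi(B)$ in this definition, so $I_r$ is non-decreasing in $r$.

Suppose first that $B<K^7t$. The last $t$ of the numbers $I_r$ sum to $H(X\mid M_{\pi(1)},\dots,M_{\pi(B-t)},\pi)$, which is therefore at least $\rho tb$. Given $B-t$ coordinates of $M$, all possible values of $X$ lie in $N(M)$. Hence $\rho tb\le\E\log|N(M)|\le\log\E|N(M)|$, which implies the claim.

Assume from now on that $B\ge K^7t$, and set
\[
u=K^3t,\qquad a=\lfloor B/K^3\rfloor,\qquad \omega=q^{\rho/2}/K^2,\qquad \ell=K^{13}\,t\,q^{1-\rho}.
\]
Note that $a\le B/2$, that $a-u\ge B/K^4$, and that $K^{-2}\le\rho/16$. Choose $r$ uniformly from $\{0,\dots,B-a-1\}$, independently of $M$ and $\pi$. Then
\begin{equation}\label{eq:meaninfo}
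\E I_r\ \ge\ \frac{\rho Bb-ab}{B}\ \ge\ \rho b-\frac\rho{16}.
\end{equation}
Define the disjoint sets
\[
R=\{\pi(1),\dots,\pi(r)\},\qquad T=\{\pi(B-u+1),\dots,\pi(B)\}.
\]
Obtain $M'$ from $M$ by replacing the symbols in $T$ with fresh uniform symbols, and let $X'=f(M')$. Given $\pi$ and $r$, the pair $(M,M')$ is exchangeable, and $M'_R=M_R$.

For a fixed set $R$ and $i\notin R$, let $\mu_i^R(\cdot\mid x,y)$ be the law of $M_i$ given $f(M)=x$ and $M_R=y$. Take it to be uniform if this event is impossible. The two predictions at position $i$ are
\[
\mu_i=\mu_i^R(\cdot\mid X,M_R),\qquad \mu_i'=\mu_i^R(\cdot\mid X',M_R).
\]
Define the list
\[
\cL=\Big\{(i,c):\ i\notin R,\ c\in\Sigma,\ \sqrt{q\mu_i'(c)}-\sqrt{q\mu_i(c)}>\omega\Big\}.
\]
It is determined by $R$, $M_R$, $X$ and $X'$.

\emph{Step 1: The list is short.} For distributions $\mu,\nu$ on $\Sigma$, write $\Delta(\mu,\nu)=\sum_c(\sqrt{\mu(c)}-\sqrt{\nu(c)})^2$. This squared Hellinger distance is at most $2$, and at most the relative entropy of $\mu$ with respect to $\nu$.

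Fix $\pi$ and $r$. One can pass from $M$ to $M'$ in $K^3$ steps, each changing at most $t$ symbols. Given $X$, the variable $X'$ thus has at most $2^{K^4t}$ possible values, so $H(X'\mid X)\le K^4t$. For $i\notin R\cup T$, let $\nu_i$ be the law of $M_i=M_i'$ given $(X,X',M_R)$. Then
\[
\E\,\Delta(\nu_i,\mu_i)\le I(M_i;X'\mid X,M_R).
\]
Now average over $\pi$ and $r$. Given $R$ and $T$, the position $\pi(r+1)$ is uniform outside $R\cup T$. Using this and then the chain rule,
\begin{align*}
\E\sum_{i\notin R\cup T}\Delta(\nu_i,\mu_i)
&\le\frac{B}{B-a}\sum_{j=0}^{B-a-1}I\big(M_{\pi(j+1)};X'\mid X,M_{\pi(1)},\dots,M_{\pi(j)},\pi\big)\\
&\le 2H(X'\mid X,\pi)\ \le\ 2K^4t.
\end{align*}
By exchangeability, the same bound holds with $\mu_i'$ in place of $\mu_i$. We have $\Delta(\mu_i,\mu_i')\le2\Delta(\nu_i,\mu_i)+2\Delta(\nu_i,\mu_i')$, and the positions in $T$ contribute at most $2$ each. Hence
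\[
\E\sum_{i\notin R}\Delta(\mu_i,\mu_i')\le8K^4t+2u\le9K^4t.
\]
Each member of $\cL$ contributes more than $\omega^2/q$ to this sum, so $\E|\cL|\le9K^8tq^{1-\rho}$. By Markov's inequality,
\begin{equation}\label{eq:short}
\Pr(|\cL|>\ell)\le9K^{-5}\le\tfrac12K^{-3}.
\end{equation}

\emph{Step 2: The list contains many of the modifications.} Call an index $j\in\{B-u+1,\dots,B\}$ \emph{good} if $(\pi(j),M'_{\pi(j)})\in\cL$. Fix $j$, write $i=\pi(j)$, and put
\[
Y=\sqrt{q\mu_i(M_i')},\qquad Y'=\sqrt{q\mu_i'(M_i')}.
\]
The symbol $M_i'$ is uniform and independent of $(M,\pi,r)$. Thus $\E Y^2=1$ and $\E Y\le1$. On the other hand, $M'$ is uniform and independent of $(\pi,r)$, and $(R,i)$ has the same law as $(R,\pi(r+1))$. Thus $Y'>0$ almost surely and $2\,\E\log Y'=\E I_r$.

If $j$ is not good, then $Y'\le Y+\omega$. In all cases $Y'\le\sqrt q\le2^K\omega$, because $b/2+2\log K\le K$. Therefore
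\[
\log Y'\le\log(Y+\omega)+K\cdot\mathbf 1\{j\text{ is good}\}.
\]
Taking expectations, and using~\eqref{eq:meaninfo} and Jensen's inequality,
\[
\frac{\rho b}{2}-\frac{\rho}{32}\le\log(1+\omega)+K\Pr(j\text{ is good}).
\]
Since $q^{-\rho/2}\le2^{-\rho/2}\le1-\rho/4$, we also have
\[
\log(1+\omega)=\frac{\rho b}2+\log\big(q^{-\rho/2}+K^{-2}\big)\le\frac{\rho b}2-\frac{3\rho}{16}.
\]
It follows that $\Pr(j\text{ is good})\ge5\rho/(32K)\ge2K^{-3}$. The number of good indices has mean at least $2t$ and never exceeds $u$. It is therefore at least $t$ with probability at least $t/u=K^{-3}$. Together with~\eqref{eq:short}, this gives
\begin{equation}\label{eq:both}
\Pr\big(|\cL|\le\ell\text{ and at least $t$ indices are good}\big)\ge K^{-4}.
\end{equation}

\emph{Step 3: Counting.} Fix a set $J\subseteq\{B-u+1,\dots,B\}$ of size $t$, and let $A_J$ be the event that $|\cL|\le\ell$ and all indices in $J$ are good. Let $Z$ consist of $M$, $R$, and the pairs $(\pi(j),M'_{\pi(j)})$ for $j>B-u$ with $j\notin J$. Let $\widetilde M$ be obtained from $M$ by making only these $u-t$ replacements. Then $\widetilde M$ is determined by $Z$, it is uniform on $\Sigma^B$, and $X'\in N(\widetilde M)$.

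Condition on $Z$. The list is now a function of $X'$, so there are at most $|N(\widetilde M)|$ possible lists. On the event $A_J$, the tuple $\big((\pi(j),M'_{\pi(j)})\big)_{j\in J}$ has all its entries in one of these lists, of size at most $\ell$. It therefore lies in a set, determined by $Z$, of at most $|N(\widetilde M)|\,\ell^t$ tuples. But given $Z$, this tuple is uniform on a set of size at least
\[
\big((B-r-u)\,q\big)^t\ge\big((a-u)\,q\big)^t\ge(Bq/K^4)^t.
\]
Averaging over $Z$,
\[
\Pr(A_J)\le\E|N(M)|\,\Big(\frac{K^{17}t}{Bq^\rho}\Big)^t.
\]
There are $\binom ut\le(eK^3)^t\le K^{4t}$ sets $J$. The union bound and~\eqref{eq:both} now give $K^{-4}\le\E|N(M)|\,\big(K^{21}t/(Bq^\rho)\big)^t$, which proves the theorem.
\end{IEEEproof}

The hypothesis on $\Gamma$ cannot be dropped, as the random partition of~\cite{ckr} shows. Take $q=2$ and $t=1$, order $\{0,1\}^B$ at random, and let $f(m)$ be the first point within distance $v=\lfloor B/4\rfloor$ of $m$. Every fiber lies in a ball of radius $v$, so $H(f(M))\ge0.18B$. Every element of $N(m)$ is within distance $v+1$ of $m$, and comes no later than the first point within distance $v-1$ of $m$. The expected size of $N(m)$ is thus at most the ratio of the volumes of these two balls, which is $O(1)$.

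We now connect Theorem~\ref{thm:ball} to protocols. Write $N_s$ and $\Gamma_s$ for the sets associated with $f_s$.

\begin{lemma}\label{lem:sim}
Fix the random string, the contents of the stale node, and the contents of a set $W\subseteq U$ of helpers. The output is then determined by the string of bits written by the helpers outside $W$. These strings form a prefix-free set, so at most $2^c$ of them have length at most $c$.
\end{lemma}
\begin{IEEEproof}
Simulate the protocol. Compute the bits of the stale node and of $W$, and read the next bit of the string whenever another helper is due to write. The simulation finds both the output and the end of the string.
\end{IEEEproof}

\begin{lemma}\label{lem:node}
If a code has protocols with download $D$, then $|\Gamma_s(x)|\le2^{D+1}$ for all $s$ and $x$. If moreover $D\le dL$, then some node $s$ satisfies $\E|N_s(M)|\ge2^{L-\eta}$.
\end{lemma}
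\begin{IEEEproof}
For each $x'\in\Gamma_s(x)$, choose an admissible pair with $f_s(m)=x$ and $f_s(m')=x'$. Some random string gives the correct output on at least half of these pairs. By Lemma~\ref{lem:sim} with $W=\emptyset$, it produces at most $2^D$ outputs. This proves the first claim.

Any $k$ nodes determine $M$, so some node has $H(f_s(M))\ge Bb/k$. If $D\le dL$, then $D+1\le nt\Lambda$. Apply Theorem~\ref{thm:ball} to $f_s$ with $\rho=1/k$ and $K=\lceil8n\Lambda\rceil\le9n\Lambda$.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
For every code and all update protocols,
\[
D\ge L-\eta-1\qquad\text{and}\qquad D\ge\frac dF\,\big(tb-n-k\log n\big).
\]
The first bound holds even if a genie gives every helper the entire updated message.
\end{theorem}
\begin{IEEEproof}
For the first bound we may assume that $D\le dL$. Since $N_s(m)\subseteq\Gamma_s(f_s(m))$, Lemma~\ref{lem:node} gives $2^{L-\eta}\le2^{D+1}$. That lemma used Lemma~\ref{lem:sim} only with $W=\emptyset$, so it is unaffected by the genie.

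The second bound adapts the cut-set argument of~\cite{dimakis}. Fix $d+1$ nodes and a message $m$, and let $m'$ range over the $q^t$ messages that agree with $m$ outside the first $t$ positions. For each of the $d+1$ nodes, run the protocol that updates it from the other $d$, using independent random strings. Some choice of these strings makes all $d+1$ outputs correct for at least $2^{-n}q^t$ messages $m'$. Fix this choice and such an $m'$.

For a tuple $(s_1,\dots,s_k)$ of distinct nodes among the $d+1$, concatenate over $i\in[k]$ the bits written by nodes outside $\{s_1,\dots,s_i\}$ in the update of $s_i$. For a uniformly random tuple, the expected length is at most $\sum_{i=1}^k\frac{d-i+1}{d}D=FD/d$. Choose a tuple whose string is no longer than this. Applying Lemma~\ref{lem:sim} successively to $s_1,\dots,s_k$ shows that the tuple and the string determine $f_{s_1}(m'),\dots,f_{s_k}(m')$, and hence $m'$. It also shows that the strings for a given tuple are prefix-free. Therefore $2^{-n}q^t\le n^k2^{FD/d}$.
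\end{IEEEproof}

Unlike the genie of~\cite{nsr}, ours does not give the old message to the stale node.

\section{Codes Achieving Lower Bounds}\label{sec:codes}
In this section $q=2^b$ is a power of two, and the message is viewed as $Bb$ bits. We give two codes, one for each bound in Theorem~\ref{thm:lower}. Their protocols first narrow the candidates to a list and then ask a few questions to separate them, as in two-party reconciliation~\cite{orlitsky}. We need the questions to be linear. The next lemma arranges this by the linear-independence argument of Zyablov and Pinsker~\cite{zp}.

\begin{lemma}\label{lem:hash}
Let $\FF$ be a finite field, let $h\ge1$ be an integer, and put $g=\lceil\sqrt h\rceil$. For every $\cE\subseteq\FF^P$ with $|\cE|\le|\FF|^h$, there are matrices $G_1\in\FF^{2h\times P}$ and $G_2\in\FF^{(h+g+1)\times2h}$ with the following property. For each $y$ there is a set $Q(y)\subseteq[2h]$ of size less than $g$ such that every $e\in\cE$ with $G_2G_1e=y$ is determined by $y$ and the entries of $G_1e$ in $Q(y)$.
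\end{lemma}
\begin{IEEEproof}
A uniformly random $G_1$ fails to be injective on $\cE$ with probability at most $\binom{|\cE|}2|\FF|^{-2h}<1$. Fix an injective one. A uniformly random $G_2$ maps some $g+1$ affinely independent points of $G_1\cE$ to a common value with probability at most
\[
|\FF|^{h(g+1)-g(h+g+1)}=|\FF|^{h-g^2-g}<1.
\]
Fix $G_2$ for which this does not happen. Each set $\{z\in G_1\cE:G_2z=y\}$ then lies in an affine space of dimension less than $g$. Such a space projects injectively onto some set of fewer than $g$ coordinates.
\end{IEEEproof}

\subsection{Encoding}
Let $\FF=\FF_{2^w}$, where $w$ depends only on $n,k,d$. To \emph{stripe} the message with width $\kappa$, cut it into $P$ runs of $\kappa w$ consecutive bits, padding the last with zeros, and read each run as an element of $\FF^\kappa$. A message symbol meets at most $b/(\kappa w)+2$ stripes. Let $\cE_\kappa\subseteq\FF^P$ consist of the vectors supported on the stripes that meet some $t$ message symbols. Then
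\[
\log|\cE_\kappa|\le\log\binom Bt+\frac{tb}{\kappa}+2wt.
\]
In Lemma~\ref{lem:hash} for $\cE_\kappa$, we take $h=\lceil w^{-1}\log|\cE_\kappa|\rceil$, so that
\begin{equation}\label{eq:cost}
w(h+2g)\le t\log\frac Bt+\frac{tb}\kappa+O(\theta).
\end{equation}
Both codes in this section use $w=\lceil\log n\rceil$.

\emph{The checksum code.} Stripe with width $k$, and encode each stripe by an $(n,k)$ Reed--Solomon code over $\FF$. Apply Lemma~\ref{lem:hash} over $\FF_2$ to the set $\cE\subseteq\FF_2^{Bb}$ of differences of admissible pairs, with $h=\lceil\log|\cE|\rceil\le t\Lambda+O(t)$. Each node stores its Reed--Solomon symbols together with $G_1m$. The excess is at most $2h+w$.

\emph{The product-matrix code.} Stripe with width $F$. Place stripe $p$ in the $F$ free entries of a symmetric $d\times d$ matrix $S_p$ whose bottom-right $(d-k)\times(d-k)$ block is zero. Choose distinct $\alpha_1,\dots,\alpha_n\in\FF$, and let $\psi_s=(1,\alpha_s,\dots,\alpha_s^{d-1})^T$. Node $s$ stores $\psi_s^TS_p$ for all $p\in[P]$. This is the minimum-bandwidth code of~\cite[Section~IV]{rsk}, in which any $k$ nodes determine every $S_p$.

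\subsection{Oblivious Update Algorithm and Performance}
Algorithm~\ref{alg:two} recovers a vector $z'$ from a known vector $z$ with $z'-z\in\cE$. It is correct by Lemma~\ref{lem:hash}. It requests at most $h+2g$ linear forms in the entries of $G_1z'$, and it uploads $O(\sqrt h\log(2h))$ bits. In all our applications $h=O(t\Lambda)$, so the upload is $o(L)$.

\begin{algorithm}[ht]
\caption{Two-Round Recovery of $z'$ from $z$}\label{alg:two}
\begin{enumerate}
\item Obtain $G_2G_1z'$, and compute $y=G_2G_1z'-G_2G_1z$.
\item Announce $Q(y)$. Obtain the entries of $G_1z'$ in $Q(y)$, and subtract the corresponding entries of $G_1z$.
\item Find the unique $e\in\cE$ consistent with these differences, and output $z+e$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:codes}
Let $q$ be a power of two. The checksum code has protocols with $D\le t\Lambda+O(\theta)$. The product-matrix code has protocols with $D\le dt\log(B/t)+dtb/F+O(\theta)$. Consequently, for fixed $n,k,d$ and $\Lambda\to\infty$, the minimum download over all codes is
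\[
\begin{cases}
(1+o(1))\,t\log(B/t)&\text{if }\log q=o(\log(B/t)),\\[2pt]
(1+o(1))\,\dfrac{2d}{k(2d-k+1)}\,t\log q&\text{if }\log(B/t)=o(\log q).
\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
In the checksum code, the stale node holds $G_1m$ and every helper holds $G_1m'$. This is all that Algorithm~\ref{alg:two} needs in order to find $e=m'-m$, and one helper supplies the at most $h+2g$ bits requested. The map $f_s$ is linear over $\FF_2$, so the stale node outputs $f_s(m)+f_s(e)$.

In the product-matrix code, consider for each helper $j$ the vector $z_j=(\psi_s^TS_p\psi_j)_{p\in[P]}$. The stale node knows its old value. Since $S_p$ is symmetric, helper $j$ knows its new value. The difference lies in $\cE_F$, so Algorithm~\ref{alg:two} recovers the new value at the cost~\eqref{eq:cost} with $\kappa=F$. Do this for all $d$ helpers in parallel. The vectors $\psi_j$, $j\in U$, form a basis of $\FF^d$, so the results determine the new $\psi_s^TS_p$ for every $p$.

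The two asymptotic statements follow from these bounds and the two bounds of Theorem~\ref{thm:lower}, respectively.
\end{IEEEproof}

\section{Lower Bounds for Arbitrary MDS Codes}\label{sec:lowermds}
We now restrict the storage. Because the Hamming distance is symmetric, $N_s(m')$ is also the set of \emph{old} contents that are compatible with a given \emph{new} message $m'$. Counting these pairs shows that every group of $d-k+1$ helpers must be prepared to send about $L$ bits.

\begin{theorem}\label{thm:lowermds}
For every code with excess $\sigma$, over any alphabet, and all update protocols,
\[
D\ \ge\ \frac{d}{d-k+1}\,\big(L-k\sigma-\eta-\log(2d)\big).
\]
\end{theorem}
\begin{IEEEproof}
We may assume that $D\le dL$. Take the node $s$ given by Lemma~\ref{lem:node}, and any helper set $U$. There are at least $q^B2^{L-\eta}$ pairs $(m',x)$ with $x\in N_s(m')$. Each arises from an admissible pair of messages, with the stale node holding $x$ and the helpers holding encodings of $m'$. Fix a random string for which the output is correct on at least half of the pairs $(m',x)$, and call these pairs successful.

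Arrange the helpers in a cycle, and consider the $d$ windows of $d-k+1$ consecutive helpers. Each helper lies in $d-k+1$ windows. For each successful pair, there is therefore a window $V$ whose members write at most $c=(d-k+1)D/d$ bits in total. Let $W=U\setminus V$, so that $|W|=k-1$. Assign to the pair the record
\[
\big(V,\ x,\ (f_j(m'))_{j\in W},\ \text{the string written by }V\big).
\]
By Lemma~\ref{lem:sim}, the record determines the output $f_s(m')$. It then determines the new contents of the $k$ nodes in $W\cup\{s\}$, and hence $m'$. Distinct successful pairs thus have distinct records.

There are at most $d$ choices of $V$, and at most $2^{k\sigma}q^B$ choices of the $k$ node contents in the record. For each of these, Lemma~\ref{lem:sim} allows at most $2^c$ strings. Hence
\[
\tfrac12\,q^B\,2^{L-\eta}\le d\,2^{k\sigma}q^B\,2^c,
\]
which is the claimed bound.
\end{IEEEproof}

In particular, an excess of $o(L)$ bits cannot reduce the download below~\eqref{eq:main}. Suppose that $k\ge2$, that $q$ is a power of two, and that $\log q=o(\log(B/t))$. By Theorem~\ref{thm:lowermds}, attaining the unrestricted optimum $(1+o(1))\,t\log(B/t)$ requires
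\[
\sigma\ge\Big(\frac{k-1}{kd}-o(1)\Big)\,t\log\frac Bt,
\]
and the checksum code attains it with $\sigma\le(2+o(1))\,t\log(B/t)$. This determines the necessary extra state up to a constant factor.

\section{MDS Codes Achieving Lower Bounds}\label{sec:mds}
Let $q=2^b$ be a power of two, and suppose that $k$ divides $Bb$. For such $q$ the divisibility is necessary, since an MDS code can exist only if $q^{B/k}$ is an integer.

\subsection{Encoding}
We use the following result of Tamo, Ye and Barg~\cite[Theorem~4]{tyb}, with ground field $\FF_2$. \emph{For $k<d<n$, there are an integer $w$, depending only on $n,k,d$, and an $(n,k)$ Reed--Solomon code $\mathcal C$ over $\FF=\FF_{2^w}$ such that any symbol of a codeword can be repaired from any $d$ other symbols. Each of these supplies $w/(d-k+1)$ bits, computed from that symbol alone.} For $d=k$, any Reed--Solomon code with $w=\lceil\log n\rceil$ has this property.

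Assume that $Bb/k\ge2w$, which holds for large $\Lambda$ because $Bb\ge\Lambda$. Write $Bb/k=Pw+w'$ with $w\le w'<2w$. Stripe the first $Pkw$ message bits with width $k$, and encode each stripe by $\mathcal C$. Let $x_s\in\FF^P$ consist of the $s$th symbols of these $P$ codewords. Encode the last $kw'$ bits by an $(n,k)$ Reed--Solomon code over $\FF_{2^{w'}}$. Node $s$ stores $x_s$ and the $s$th symbol of this last codeword.

Each node stores exactly $Bb/k$ bits, and any $k$ nodes determine all the codewords, so the code is MDS. It is linear over $\FF_2$ but in general not over $\FF_q$, and its protocol is interactive. It therefore lies outside the scope of the lower bounds in~\cite{nsr}.

\subsection{Oblivious Update Algorithm and Performance}
Let $x_j'$ denote the value of $x_j$ under the updated message.

\begin{algorithm}[ht]
\caption{Oblivious Update in an MDS Code}\label{alg:mds}
Stale node $s$ runs Algorithm~\ref{alg:two} with $z=x_s$ and $\cE=\cE_k$. Each requested linear form $v^Tx_s'$, with $v\in\FF^P$, is obtained as follows.

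\textbf{Updated nodes:} Helper $j$ computes $v^Tx_j'$, treats it as the $j$th symbol of a codeword of $\mathcal C$, and sends the $w/(d-k+1)$ bits prescribed for repairing symbol $s$.

\textbf{Stale node:} It applies the repair procedure of $\mathcal C$ to obtain $v^Tx_s'$.

In the first round, $k$ helpers also send their symbols of the last codeword, from which the stale node computes its own.
\end{algorithm}

\begin{theorem}\label{thm:mds}
Fix $k\le d<n$. Let $q$ be a power of two, let $k$ divide $B\log q$, and let $qB/t\to\infty$. Algorithm~\ref{alg:mds} updates any stale node from any $d$ helpers, deterministically and in two rounds, with
\[
D\le\frac{d}{d-k+1}\,L+O(\theta).
\]
Consequently, the minimum download over all MDS codes and all protocols is
\[
(1+o(1))\,\frac{d}{d-k+1}\Big(t\log\frac Bt+\frac tk\log q\Big).
\]
\end{theorem}
\begin{IEEEproof}
A stripe that meets no modified symbol is unchanged, so $x_s'-x_s\in\cE_k$. The code $\mathcal C$ is linear over $\FF$, so $(v^Tx_1',\dots,v^Tx_n')$ is a codeword for every $v\in\FF^P$. The repair procedure therefore returns $v^Tx_s'$, and Algorithm~\ref{alg:two} outputs $x_s'$.

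At most $h+2g$ forms are requested, at a cost of $dw/(d-k+1)$ bits each. The last codeword costs fewer than $2kw$ bits. The bound on $D$ now follows from~\eqref{eq:cost} with $\kappa=k$. Theorem~\ref{thm:lowermds} with $\sigma=0$ gives the matching lower bound, since $\eta$ and $\theta$ are $o(L)$.
\end{IEEEproof}

\section{Summary and Open Problems}
We studied oblivious updates for any number of modifications, with no linearity assumption on the code and with interactive, randomized protocols. For a fixed number of nodes and alphabets whose size is a power of two, we determined the asymptotically minimum download under MDS codes. The lower bound holds for every alphabet. It shows that the cost of locating the modifications cannot be shared among the nodes, and that avoiding the MDS penalty over small alphabets requires extra storage of the same order as a log.

Several questions remain. For unrestricted storage with $\log q$ and $\log(B/t)$ of the same order, our bounds agree only up to a constant factor. We have not determined the exact tradeoff between the excess and the download, nor whether~\eqref{eq:main} is attainable for other alphabet sizes. On the practical side, the matrices in Lemma~\ref{lem:hash} are not explicit, and we give no efficient decoder for them. For $d>k$, the field of~\cite{tyb} also makes the constants in the upper bound very large. It would be useful to have efficient constructions that approach~\eqref{eq:main} at moderate sizes.

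\end{document}
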